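# Online Optical Reconfiguration from a Generative Traffic Model: A Polynomial-Time (2+ε)-Approximation of the Best Online Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

An optical switch serves traffic along a matching of its $n$ ports and pays a flat cost $\alpha$ whenever the matching changes. Without predictions, every online algorithm loses a factor $\Omega(n)$. The known learning-augmented guarantee is constant only when the predictor knows which matching is good in hindsight. We study traffic that is random and arbitrarily correlated, and an algorithm that can only sample from a generative model of it. We assume that the traffic does not react to the switch.

For every fixed $\varepsilon>0$, we give a polynomial-time algorithm whose expected cost is at most $2+\varepsilon$ times that of the best online policy for the true traffic distribution, plus $O_\varepsilon(\alpha)(1+\mathrm{KL})$. Here $\mathrm{KL}$ is the model's excess log-loss on the whole sequence, and the linear dependence on it is necessary. Any polynomial-time factor below 2, even with an exact model, would approximate Vertex Cover within a factor below 2. By the recently announced hardness of that problem, 2 is the exact threshold unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

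## 1 Introduction

Optical circuit switches carry data center traffic with very little latency, but only between ports that are currently matched. Changing the matching interrupts the whole switch. Anonymous (2026) captured this tension in an online problem: a request on the current matching is free, any other request costs 1, and any change of the matching costs $\alpha$.

They show that the competitive ratio without predictions is $\Theta(n)$. They also give an algorithm that asks a predictor for a matching. Its ratio is $O(1+\eta\log n)$ if the predicted matching differs in $\eta$ edges from the one chosen by an offline algorithm.

### 1.1 The crux: traffic that is predictable only in distribution

Such a predictor must know how the traffic will turn out. If part of the traffic is random, no amount of training makes $\eta$ small. What can be learned is the distribution of future requests given the past. The most one can then hope for is to match the best online policy for that distribution.

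That policy solves a control problem with exponentially many configurations, exponentially many histories and a long horizon. Ignoring the model is not an option: deterministic traffic is a special case, so the $\Omega(n)$ lower bound also holds against this benchmark.

This leads to our question: *given a generative model of the traffic, how close can an efficient algorithm come to the best policy for deciding when and how to reconfigure?*

### 1.2 Contributions

Let $P$ be the true distribution of the request sequence and $Q$ the model. We assume no independence, stationarity or Markov property, only that requests do not depend on the switch's decisions. For each fixed $\varepsilon$, our algorithm REHEARSE runs in polynomial time and satisfies (Theorem 4)

$$\mathbb E[\text{REHEARSE}]\le(2+\varepsilon)\,\mathrm{OPT}_{\rm on}(P)+O(\alpha/\varepsilon^3)\,\mathrm{KL}(P\|Q)+O(\alpha).$$

The benchmark $\mathrm{OPT}_{\rm on}(P)$ is the cost of the best online policy that knows $P$ and has unlimited computation. It covers every learning-augmented algorithm whose predictor sees the same observations as ours. No coefficient depends on the number of ports or on the horizon. Up to the entropy of $P$, the error measure is the usual training loss of a next-request model.

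We prove two complementary lower bounds.

- A polynomial-time factor below 2 gives a factor below 2 for Vertex Cover, even when $Q=P$ (Theorem 1). This is NP-hard by a recent preprint of OpenAI (2026), and was previously known to be hard under the Unique Games Conjecture (Khot & Regev, 2008).
- A term of order $\alpha\cdot\mathrm{KL}$ is necessary regardless of running time (Theorem 2).

The exponent in the running time of REHEARSE is $O(1/\varepsilon^3)$, so it is not a practical algorithm. Section 6 gives a simple variant with ratio 18 that uses $2n$ simulations per reconfiguration and tolerates a small constant error in every prediction. It also shows how to lose only $1+\varepsilon$ on the benchmark's serving cost, at the price of $O(1/\varepsilon)$ on its reconfiguration cost.

Our predictor and error measure differ from those of Anonymous (2026), and we make no claim in terms of their $\eta$.

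### 1.3 Challenge

Nested simulation solves convex stochastic programs in time exponential in the number of stages, and here every request is a stage. We cannot simply cut time into short windows or accept a small additive error per request. A good policy may serve very long stretches for free, so either shortcut destroys a multiplicative guarantee.

We work with fractional matchings and measure time by the algorithm's own difficulties. A stage ends after a fixed number of requests to edges that are not almost fully installed. A constant number of such stages then pays for a complete restart, so the simulation has constant depth.

The stages now depend on the decisions, and the planning problem is no longer convex. We do not solve it. Instead we run gradient descent in simulation and play a *random iterate*. This produces a dual certificate that bounds, in expectation, the cost of every online policy on our own stages.

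## 2 Model

Let $E$ be the edge set of the complete graph on $n$ ports, and let $\alpha>1$ be rational. The input is a sequence $\sigma_1,\dots,\sigma_T$ of symbols from a finite alphabet. Each symbol is either a *request*, which names an edge $e_t\in E$, or a *signal*, which names none. Symbols may carry further features, such as timestamps or job announcements.

An *online policy* $\pi$ starts from a given matching $M_0$. It chooses each matching $M_t$ using $\sigma_{<t}$ and private randomness. Its cost is

$$\mathrm{cost}(\pi)=\mathrm{Miss}(\pi)+\alpha\,\mathrm{Rec}(\pi),$$

where $\mathrm{Miss}$ counts requests with $e_t\notin M_t$ and $\mathrm{Rec}$ counts times with $M_t\ne M_{t-1}$.

Without signals and features, this is the model of Anonymous (2026), up to two conventions. We allow a reconfiguration before the first request, which changes costs by at most 1. We also allow partial matchings, which can be completed by a fixed rule.

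**Competitive Analysis.** The input has an arbitrary distribution $P$ and is independent of the policy's randomness. The benchmark is

$$\mathrm{OPT}_{\rm on}(P)=\min_\pi\mathbb E_P[\mathrm{cost}(\pi)].$$

If $P$ is concentrated on one sequence $\sigma$, this is the offline optimum $\mathrm{OPT}_\sigma$.

**Prediction Model.** The algorithm knows $n$, $\alpha$ and $T$, but not $P$. It may query a model on any history $h$, real or hypothetical, and receives a fresh sample from a distribution $Q(\cdot\mid h)$ on the next symbol. These conditionals define a distribution $Q$ on sequences. The prediction error is

$$\mathrm{KL}=\mathrm{KL}(P\|Q)=\mathbb E_P\sum_{t=1}^T\kappa_t,\qquad \kappa_t=\mathrm{KL}\big(P(\cdot\mid\sigma_{<t})\,\|\,Q(\cdot\mid\sigma_{<t})\big).$$

A query or a uniform random draw counts as one operation.

**Preliminaries and Notation.** We identify a matching with its indicator vector and write $K\subseteq[0,1]^E$ for the convex hull of all matchings. Its squared Euclidean diameter is at most $n$. Throughout, $k\ge40$ is an integer and $\theta=1/k$. We write $u_+=\max\{u,0\}$, and TV for total variation distance.

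For $v\ne0$, let $\mathrm{dir}(v)$ be a signed coordinate vector with $\langle\mathrm{dir}(v),v\rangle=\|v\|_\infty$, with ties broken in a fixed order. Set $\mathrm{dir}(0)=0$.

## 3 Limits of Algorithms with a Traffic Model

We begin with the two lower bounds, proved in Appendices A.1 and A.2. The first is purely computational, since with an explicit $P$ and unlimited time, dynamic programming achieves ratio 1.

**Theorem 1.** *Fix $\alpha>1$ and $1\le\rho<2$. Suppose a randomized polynomial-time online algorithm, given a full description of a sampler for $Q=P$, always has expected cost at most $\rho\,\mathrm{OPT}_{\rm on}(P)+\alpha\,\mathrm{poly}(n)$. Then for every $\rho'>\rho$, Vertex Cover has a randomized polynomial-time $\rho'$-approximation. This holds even for inputs without signals or features.*

OpenAI (2026) proves that unweighted Vertex Cover is NP-hard to approximate within any fixed factor below 2. Given that result, an algorithm as in Theorem 1 implies $\mathsf{NP}\subseteq\mathsf{BPP}$. Earlier work gives the same conclusion for $\rho<\sqrt2$ (Khot et al., 2023), and for all $\rho<2$ under the Unique Games Conjecture (Khot & Regev, 2008).

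The second bound adapts the $\Omega(n)$ construction of Anonymous (2026).

**Theorem 2.** *For all integers $1\le b\le n/3$ and $m\ge1$, there is a model $Q$ with the following property. For every online algorithm there is a distribution $P$ with*

$$\mathrm{OPT}_{\rm on}(P)\le\alpha m,\qquad \mathrm{KL}=bm\ln2,\qquad \mathbb E[\mathrm{ALG}]\ge\frac{\alpha bm}{2}.$$

Taking $b$ and $m$ large shows that any guarantee with a constant factor on $\mathrm{OPT}_{\rm on}$ needs a term $\Omega(\alpha\,\mathrm{KL})$.

## 4 A Fractional Relaxation and Its Rounding

This section provides the building block that turns a fractional solution into matchings.

A *fractional algorithm* chooses a position $x_t\in K$ before seeing $\sigma_t$. A request to $e$ is *active* at position $x$ if $x(e)\le1-\theta$. Define

$$\mathrm{Serv}=\sum_{t:\ \sigma_t\text{ active at }x_t}\big(1-x_t(e_t)\big),\qquad \mathrm{Move}=\sum_{t=2}^T\|x_t-x_{t-1}\|_\infty,$$

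and let $\mathrm{Frac}=\mathrm{Serv}+\alpha\,\mathrm{Move}$. The $\ell_\infty$ norm reflects the flat cost, since distinct matchings are at distance exactly 1.

Rounding each position separately could cause a reconfiguration for every edge that crosses the threshold. We therefore round only when a randomly shifted clock ticks. This combines threshold rounding for Vertex Cover (Hochbaum, 1982) with the random shifts used in inventory problems (Levi et al., 2008).

**Algorithm 1** ROUND

1. Set $\Delta=\frac12-\theta$ and draw $U$ uniformly from $[0,\Delta)$.
2. At time $t$, let $c_t=\sum_{r=2}^t\|x_r-x_{r-1}\|_\infty$.
3. If $t=1$ or $\lfloor(c_t+U)/\Delta\rfloor$ has changed, *refresh*: install $\{e:x_t(e)>\frac12\}$.

**Theorem 3.** *For every input and every sequence of positions, ROUND maintains a matching and has expected cost at most $\frac{2}{1-2\theta}\mathrm{Frac}+\alpha$.*

*Proof.* Two edges sharing a port cannot both have value above $\frac12$, so each installed set is a matching. The expected number of refreshes after the first is at most $\mathbb E\lfloor(c_T+U)/\Delta\rfloor=\mathrm{Move}/\Delta$.

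Consider a request to $e$ at time $t$, and let $r\le t$ be the last refresh. The variable $V=(c_t+U)\bmod\Delta$ is uniform on $[0,\Delta)$. The clock has not ticked since time $r$, so

$$\|x_t-x_r\|_\infty\le c_t-c_r\le V.$$

A miss means $x_r(e)\le\frac12$, and hence $V\ge x_t(e)-\frac12$. This has probability at most $(1-\theta-x_t(e))_+/\Delta$. The bound is zero for inactive requests and at most $(1-x_t(e))/\Delta$ for active ones. Summing gives at most $\mathrm{Serv}/\Delta$ expected misses. ∎

## 5 A Learning-Augmented Online Algorithm

We now compute an almost optimal fractional solution from samples. We describe the algorithm for $\alpha\ge k$. Appendix A.4 reduces smaller $\alpha$ to this case. Set

$$H=\lfloor\alpha/k\rfloor,\qquad L=k^3,\qquad N=nk^6.$$

**Definition 1 (Stage and epoch).** *A stage from history $h$ at position $x$ consists of the symbols after $h$, up to and including the $H$-th request that is active at $x$, or up to the end of the input. Its demand $g\in\mathbb Z_{\ge0}^E$ counts its active requests to each edge. The stages of a run are grouped into consecutive epochs of $L$ stages.*

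The algorithm holds one position per stage and chooses it with the procedure PLAN. The procedure tries a position on a simulated stage and asks itself recursively where it would move next. It then takes a gradient step with three components: toward the previous position, toward the next position, and toward the demand. The routine STEP is an approximately projected gradient step, specified in Lemma 1.

**Algorithm 2** REHEARSE

*Procedure* PLAN$(h,i,x^-)$, where $h$ is a history, $i\in\{1,\dots,L\}$ is the index within the epoch, and $x^-$ is the previous position:

1. Set $z_1\leftarrow0$.
2. For $j=1,\dots,N$:
   - (a) Set $y_j\leftarrow\alpha\,\mathrm{dir}(z_j-x^-)$ if $i>1$, and $y_j\leftarrow0$ otherwise.
   - (b) Using $Q$, simulate a stage from $h$ at $z_j$. Let $g_j$ be its demand and $h_j$ the extended history.
   - (c) If $i<L$ and $|h_j|<T$, let $y'_j$ be the second output of PLAN$(h_j,i+1,z_j)$. Otherwise set $y'_j\leftarrow0$.
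   - (d) Set $G_j\leftarrow y_j-y'_j-g_j$ and $z_{j+1}\leftarrow\text{STEP}(z_j,G_j)$.
3. Draw $J$ uniformly from $\{1,\dots,N\}$ and return $(z_J,y_J)$.

*Main loop.* Set $x^0=0$. For $s=1,2,\dots$, until the input ends:

4. Let $h$ be the real history and $i=1+((s-1)\bmod L)$.
5. Set $(x^s,y^s)\leftarrow\text{PLAN}(h,i,x^{s-1})$.
6. Hold position $x^s$ for one real stage, and serve its requests through ROUND.

All calls use fresh randomness. Superscripts refer to real stages. Our main result is the following.

**Theorem 4 (Consistency and Smoothness).** *Let $\varepsilon\in(0,1]$ and $k=\lceil100/\varepsilon\rceil$. For all $P$ and $Q$,*

$$\mathbb E[\text{REHEARSE}]\le(2+\varepsilon)\,\mathrm{OPT}_{\rm on}(P)+O(\alpha/\varepsilon^3)\,\mathrm{KL}+O(\alpha).$$

*The algorithm uses $T\cdot(n/\varepsilon)^{O(1/\varepsilon^3)}$ operations per symbol, on numbers of polynomial length.*

*Proof.* Combine Theorem 3 with Theorem 5 below, and use $2(1+45\theta)/(1-2\theta)\le2+100\theta$. A top-level call to PLAN performs at most $2N^L$ iterations in total. Each simulates at most $T$ symbols and calls STEP once. The reduction for small $\alpha$ adds a factor polynomial in $k$. ∎

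The first lemma is the regret bound of online gradient descent (Zinkevich, 2003). Appendix A.3 implements it with maximum-weight matchings.

**Lemma 1.** *There is a deterministic polynomial-time routine STEP with values in $K$ and the following property. Let $z_1=0$ and $z_{j+1}=\text{STEP}(z_j,G_j)$, where the $G_j$ are arbitrary vectors with $\|G_j\|_2\le3\alpha$. Then for every $q\in K$,*

$$\frac1N\sum_{j=1}^N\langle G_j,z_j-q\rangle\le\frac{6\alpha}{k^3}.$$

The lemma applies within PLAN because $\|G_j\|_2\le\|G_j\|_1\le2\alpha+H\le3\alpha$.

Fix a deterministic online policy $\pi$. Let $S$ be the number of real stages and $g^s$ the demand of stage $s$. Let $q^s$ be the matching that $\pi$ uses on the first symbol of that stage. Put $y^{S+1}=0$ and

$$G^s=y^s-y^{s+1}-g^s,\qquad X^s=\langle G^s,x^s-q^s\rangle.$$

The next lemma transfers the regret bound from simulated stages to real ones. This is where we use that $\pi$ is online: it commits to $q^s$ before the stage is revealed.

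**Lemma 2.** *If $\alpha\ge k$, then*

$$\mathbb E\sum_{s=1}^SX^s\le\frac{9\alpha}{k^3}\,\mathbb E[S]+\frac32\alpha k^3\,\mathrm{KL}.$$

*Proof.* Condition on everything that happens before the $s$-th top-level call to PLAN. This determines whether stage $s$ exists. If it does, the arguments $(h,i,x^-)$ of the call and the matching $q^s$ are also determined.

For $z\in K$, let $\Gamma(z)$ be the expectation of the vector $G_j$ computed in lines (a)–(d) when $z_j=z$. Each iteration uses fresh randomness, so $\mathbb E[G_j\mid z_1,\dots,z_j]=\Gamma(z_j)$. Since $x^s=z_J$, Lemma 1 gives

$$\mathbb E\langle\Gamma(x^s),x^s-q^s\rangle=\frac1N\,\mathbb E\sum_{j=1}^N\langle G_j,z_j-q^s\rangle\le\frac{6\alpha}{k^3}.\tag{1}$$

No continuity or monotonicity of $\Gamma$ is needed here.

Now condition also on $x^s$. Let $P_s$ and $Q_s$ be the laws of a stage from $h$ at $x^s$ under $P$ and $Q$, respectively. The real stage has law $P_s$, because the traffic is independent of the algorithm's randomness.

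The vector $G^s$ is produced from this stage by exactly the random procedure of lines (a), (c) and (d). Indeed, $y^{s+1}$ is zero if $i=L$ or the input has ended. Otherwise it is the second output of PLAN on the extended history, with index $i+1$ and previous position $x^s$. So if the stage had law $Q_s$, the expectation of $X^s$ would be $\langle\Gamma(x^s),x^s-q^s\rangle$.

We have $|X^s|\le\|G^s\|_1\le3\alpha$. By Pinsker's inequality and the AM–GM inequality, replacing $Q_s$ by $P_s$ therefore increases this expectation by at most

$$6\alpha\,\mathrm{TV}(P_s,Q_s)\le6\alpha\sqrt{\tfrac12\mathrm{KL}(P_s\|Q_s)}\le\frac{3\alpha}{k^3}+\frac32\alpha k^3\,\mathrm{KL}(P_s\|Q_s).\tag{2}$$

A stage ends at a stopping time. By the chain rule, $\mathrm{KL}(P_s\|Q_s)$ is the conditional expectation of $\sum_t\kappa_t$ over the times $t$ in stage $s$. The stages partition $\{1,\dots,T\}$, so these terms sum to $\mathrm{KL}$ in expectation. Adding (1) and (2), removing the conditioning and summing over $s$ proves the lemma. ∎

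**Theorem 5 (Fractional Optimality).** *For all $\alpha>1$, $k\ge40$, $P$, $Q$ and online policies $\pi$, the positions of REHEARSE satisfy*

$$\mathbb E[\mathrm{Frac}]\le(1+45\theta)\,\mathbb E[\mathrm{cost}(\pi)]+4\alpha k^3\,\mathrm{KL}+3\alpha.$$

*Proof.* We treat $\alpha\ge k$ here and $\alpha<k$ in Appendix A.4. By fixing its randomness, we may assume that $\pi$ is deterministic.

For a realized run, define an affine function of a sequence $u=(u^1,\dots,u^S)$ by

$$\Lambda(u)=\sum_{s=1}^S\langle g^s,\mathbf 1-u^s\rangle+\sum_{s=2}^S\langle y^s,u^s-u^{s-1}\rangle.$$

Since $y^1=y^{S+1}=0$, summation by parts gives

$$\Lambda(x)-\Lambda(q)=\sum_{s=1}^SX^s.\tag{3}$$

*The algorithm.* The first sum in $\Lambda(x)$ equals $\mathrm{Serv}$. Within an epoch, line (a) gives $\langle y^s,x^s-x^{s-1}\rangle=\alpha\|x^s-x^{s-1}\|_\infty$. There are at most $(S-1)/L$ boundaries between epochs. At each of them, $y^s=0$ and the movement is at most 1. Hence

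$$\mathrm{Frac}\le\Lambda(x)+\frac{\alpha(S-1)}{k^3}.\tag{4}$$

*The policy.* If $\pi$ does not reconfigure inside stage $s$, then $\langle g^s,\mathbf 1-q^s\rangle$ is at most its number of misses in that stage. Otherwise this term is at most $H\le\theta\alpha$. Moreover, $\langle y^s,q^s-q^{s-1}\rangle$ is at most $\alpha$, and is zero when $q^s=q^{s-1}$. Hence

$$\Lambda(q)\le\mathrm{Miss}(\pi)+(1+\theta)\alpha\,\mathrm{Rec}(\pi)\le(1+\theta)\,\mathrm{cost}(\pi).\tag{5}$$

*The overhead.* Equations (3)–(5) and Lemma 2 yield

$$\mathbb E[\mathrm{Frac}]\le(1+\theta)\,\mathbb E[\mathrm{cost}(\pi)]+\frac{10\alpha}{k^3}\,\mathbb E[S-1]+\frac{9\alpha}{k^3}+\frac32\alpha k^3\,\mathrm{KL}.$$

Every stage except possibly the last has $H\ge\alpha/(2k)$ active requests, and each contributes at least $1/k$ to $\mathrm{Serv}$. Thus $S-1\le2k^2\,\mathrm{Frac}/\alpha$, and

$$(1-20\theta)\,\mathbb E[\mathrm{Frac}]\le(1+\theta)\,\mathbb E[\mathrm{cost}(\pi)]+\frac32\alpha k^3\,\mathrm{KL}+\alpha.\tag{6}$$

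The claim follows because $\theta\le1/40$. ∎

Small local errors need not accumulate. If $\alpha\ge k$ and every stage satisfies $\mathrm{TV}(P_s,Q_s)\le1/(2k^3)$, the left side of (2) is at most $3\alpha/k^3$. Theorem 4 then holds without the KL term.

**Corollary 1.** *Let $\varepsilon\in(0,1]$.*

1. *(Individual sequences.) For every $\sigma$ and $Q$, REHEARSE has expected cost at most*
$$(2+\varepsilon)\,\mathrm{OPT}_\sigma+O(\alpha/\varepsilon^3)\ln\frac1{Q(\sigma)}+O(\alpha).$$
2. *(Learning the model online.) Given models $Q_1,\dots,Q_m$ with efficiently computable next-symbol distributions, the cost bound of Theorem 4 can be achieved with $\min_i\mathrm{KL}(P\|Q_i)+\ln m$ in place of $\mathrm{KL}$.*
3. *(Robustness.) With $O(\alpha/\varepsilon)$ in place of the last term of Theorem 4, one can also guarantee expected cost $O(n)\,\mathrm{OPT}_\sigma+O(\alpha n+\alpha/\varepsilon)$ for every $\sigma$ and every $Q$.*

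The proof, in Appendix A.5, uses standard tools.

## 6 Variants

The proofs for this section are in Appendices A.6–A.8.

**A fast algorithm for imprecise models.** A constant ratio needs neither recursion nor fractional matchings. To *insert* an edge into a matching means to add it and remove the at most two edges that conflict with it.

Let $H'=\lceil\alpha\rceil$. The *random miss* of a matching $F$ after history $h$ is the $u$-th future request outside $F$, where $u$ is uniform in $\{1,\dots,H'\}$. We record only its edge, or $\bot$ if there is no such request.

**Algorithm 3** FAST. Repeat until the input ends:

1. Set $F_1=\emptyset$.
2. For $j=1,\dots,2n$, use $Q$ to sample a random miss $f_j$ of $F_j$ after the real history. Obtain $F_{j+1}$ by inserting $f_j$ into $F_j$, or keep $F_j$ if $f_j=\bot$.
3. Install $F_J$ for a uniform $J\in\{1,\dots,2n\}$, and keep it until $H'$ real requests have missed it.

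**Theorem 6.** *Suppose that for every matching and every history of positive probability under $P$, the laws of the random miss under $P$ and $Q$ are within total variation distance $1/12$. Then $\mathbb E[\text{FAST}]\le18\,\mathrm{OPT}_{\rm on}(P)+4\alpha$.*

The assumption concerns the distribution of a single edge. It can hold even when $\mathrm{KL}$ is infinite.

**Almost no loss on the serving cost.** A different rounding moves the loss onto the benchmark's reconfigurations. This is preferable when a good policy reconfigures rarely.

**Theorem 7.** *For each fixed $\varepsilon\in(0,1]$, there is a polynomial-time algorithm such that for all $P$, $Q$ and online policies $\pi$,*

$$\mathbb E[\mathrm{ALG}]\le(1+\varepsilon)\,\mathbb E[\mathrm{Miss}(\pi)]+O(\alpha/\varepsilon)\big(\mathbb E[\mathrm{Rec}(\pi)]+1\big)+O(\alpha/\varepsilon^4)\,\mathrm{KL}.$$

**Other interconnects.** Let $E$ now be any set of circuits, given with a list of nonempty *forbidden sets* of size at most $d$. A configuration is any set of circuits that contains no forbidden set. Costs are as before. The case $d=2$ covers arbitrary pairwise conflicts, such as those between multicast circuits or between light paths sharing a fiber.

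**Theorem 8.** *For fixed $d\ge2$ and $\varepsilon>0$, there is a polynomial-time algorithm for this problem with expected cost at most $(d+\varepsilon)\,\mathrm{OPT}_{\rm on}(P)+O_{d,\varepsilon}(\alpha)(1+\mathrm{KL})$.*

## 7 Related Work

**Online Network Reconfiguration.** The problem is due to Anonymous (2026). Earlier online models charge for each changed connection separately (Avin et al., 2020; Bienkowski et al., 2022). These works compare with the offline optimum. To our knowledge, no polynomial-time constant-factor approximation of the best online policy was known for flat-cost reconfiguration under general traffic.

**Online Algorithms with Predictions.** Consistency and robustness go back to Lykouris & Vassilvitskii (2021). Antoniadis et al. (2023) use predictions of an offline algorithm's state, as Anonymous (2026) does. Diakonikolas et al. (2021) study distributional advice for ski rental and prophet inequalities.

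**Competing with the Best Online Policy.** This benchmark appears in Markov paging (Karlin et al., 2000) and in Bayesian online matching (Papadimitriou et al., 2021). Lund et al. (1999) evict a page drawn from a distribution that compares well with every fixed alternative. Pabbaraju & Vakilian (2025) show that this rule is 2-competitive. Inequality (1) plays the role of that dominating distribution.

Coester & Tudose (2026) compute near-optimal policies for metrical task systems with i.i.d. or Markov requests. Their bounds depend polynomially on the number of configurations, which is exponential in our problem.

**Multistage Stochastic Optimization.** Sampling methods solve convex programs with a constant number of stages (Swamy & Shmoys, 2012). The recursion in PLAN follows Lan & Zhou (2021), where each level passes a dual vector to its parent as a stochastic subgradient. Their stages are fixed in advance and they average the iterates. Our stages depend on the iterates, which is what makes the depth independent of $T$.

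Playing a random iterate to satisfy an inequality such as (1) for an arbitrary map is the idea behind expected variational inequalities (Zhang et al., 2025). Cetin et al. (2025) and Zhang & Jaillet (2025) develop gradient methods that compute decisions on the fly over long horizons. For packing problems, the former obtain additive error $\varepsilon T$. An error of that form would not suffice here, since $\mathrm{OPT}_{\rm on}$ can be far smaller than $T$.

## 8 Conclusions

With an accurate generative model, polynomial time suffices to reconfigure an optical switch within a factor $2+\varepsilon$ of the best online policy, for any traffic distribution that does not react to the switch. A better factor would break the Vertex Cover barrier. An inaccurate model adds $O_\varepsilon(\alpha)$ per unit of excess log-loss, and this order is necessary.

Two questions remain. Can ratio $2+\varepsilon$ be reached in time polynomial in $1/\varepsilon$? Is a constant ratio possible for many parallel switches that are reconfigured separately?

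## A Deferred Proofs

### A.1 Proof of Theorem 1

Let $Y$ be a graph with minimum vertex cover size $\tau\ge1$. Add isolated vertices so that its number of vertices $w$ is a power of two. Put $\delta=(\rho'-\rho)/4$ and $C=\lceil w/\delta\rceil$.

*The switch.* Make $C$ disjoint copies of the following structure. For each edge $uv$ of $Y$, take three new ports and two switch edges that share one of these ports. Label the two switch edges $u$ and $v$.

Let $A_v^c$ be the set of switch edges labeled $v$ in copy $c$. Then $\bigcup_{v\in I}A_v^c$ is a matching if and only if $I$ is independent in $Y$. Finally, add two disjoint edges $f_0,f_1$ on four new ports, and a spare port if needed to make $n$ even.

*The traffic.* There are $B$ sweeps, each consisting of one round per copy. The round for copy $c$ proceeds as follows.

1. Draw a fresh uniform vertex $v$ and spell its name in binary by requests to $f_0$ and $f_1$.
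2. Request each edge of $A_v^c$ exactly $\lceil\alpha\rceil$ times.
3. Pad the round to a fixed length with requests to $f_0$.

This process has an explicit polynomial-time next-request sampler.

*A good policy.* Let $I$ be a maximum independent set. Before each sweep, install $f_0$, $f_1$ and all sets $A_v^c$ with $v\in I$. When a round announces some $v\notin I$, replace the edges in that copy by $A_v^c$. This policy never misses, so

$$\mathrm{OPT}_{\rm on}\le\alpha B\Big(1+\frac{C\tau}{w}\Big)\le(1+\delta)\frac{\alpha BC\tau}{w}.$$

*Extracting a cover.* Let $M$ be the algorithm's matching on the first request of round $r$, and let $c$ be the copy of that round. The set $Z_r=\{v:A_v^c\not\subseteq M\}$ is a vertex cover of $Y$. It is independent of the vertex drawn in round $r$.

If that vertex lies in $Z_r$, the algorithm either reconfigures inside the round or misses at least $\lceil\alpha\rceil$ requests. Hence

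$$\mathbb E[\mathrm{ALG}]\ge\frac\alpha w\sum_r\mathbb E|Z_r|.$$

Let $\alpha p(n)$ be the additive term in the assumed guarantee. Choose $B=\lceil wp(n)/\delta\rceil$, noting that $n$ does not depend on $B$. Then

$$\mathbb E\min_r|Z_r|\le\frac1{BC}\sum_r\mathbb E|Z_r|\le\rho(1+\delta)\tau+\delta\le(\rho+3\delta)\tau.$$

Simulate the algorithm on this process and output the smallest $Z_r$. By Markov's inequality, its size is at most $\rho'\tau$ with probability at least $\delta/\rho'$. A constant number of repetitions raises the success probability above $2/3$. ∎

### A.2 Proof of Theorem 2

Take $b$ disjoint gadgets, each consisting of two edges that share a port. The model $Q$ generates $m$ rounds. A round visits the gadgets in order. In each gadget it chooses one of the two edges uniformly and requests it $\lceil\alpha\rceil$ times.

With probability at least $1/2$, the chosen edge is not installed at its first request. The algorithm then pays at least $\alpha$ within that block. Its expected cost under $Q$ is therefore at least $\alpha bm/2$, and some sequence $\sigma$ in the support has at least this expected cost.

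Let $P$ be concentrated on $\sigma$. Then $\mathrm{KL}=\ln(1/Q(\sigma))=bm\ln2$. A policy that knows $P$ reconfigures once per round and never misses. ∎

### A.3 Proof of Lemma 1

We project approximately by the method of Frank & Wolfe (1956). Put $\gamma=k^{-3}$ and $\lambda=\gamma^2/(2n)$. All norms below are Euclidean.

To compute STEP$(z,G)$, let $w=z-\gamma G/(3\alpha)$ and start from $p=z$. While some matching $v$ satisfies $\langle w-p,v-p\rangle>\gamma^2/2$, replace $p$ by $p+\lambda(v-p)$. Then return $p$. The loop condition is tested by one maximum-weight matching computation.

Each iteration decreases $\|w-p\|^2$ by at least $\lambda\gamma^2-\lambda^2n=\gamma^4/(4n)$. Initially $\|w-p\|^2\le\gamma^2$, so there are at most $4n/\gamma^2$ iterations. Each multiplies the common denominator of $p$ by $2nk^6$, so bit lengths remain polynomial over $N$ calls.

At termination, $\langle w-p,q-p\rangle\le\gamma^2/2$ for every $q\in K$. Therefore

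$$\|p-q\|^2\le\|w-q\|^2+\gamma^2\le\|z-q\|^2-\frac{2\gamma}{3\alpha}\langle G,z-q\rangle+2\gamma^2.$$

Sum over $j$ and use $\|z_1-q\|^2\le n=\gamma^2N$. This gives

$$\frac1N\sum_{j=1}^N\langle G_j,z_j-q\rangle\le\frac92\alpha\gamma\le\frac{6\alpha}{k^3}.\qquad∎$$

### A.4 Proof of Theorem 5 for $\alpha<k$

We replace each symbol by $k$ simulated ones and scale $\alpha$ accordingly.

*A change of measure.* Let $p,q$ be distributions with $\kappa=\mathrm{KL}(p\|q)$, and let $f$ take values in $[0,1]$. The triangle inequality for the vectors $\sqrt{fp}$ and $\sqrt{fq}$, followed by the standard bound of Hellinger distance by KL divergence, gives

$$\Big|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}\Big|\le\|\sqrt p-\sqrt q\|_2\le\sqrt\kappa.$$

Consequently,

$$\mathbb E_pf\le(1+\theta)\,\mathbb E_qf+(1+k)\kappa,\qquad \mathbb E_qf\le(1+\theta)\,\mathbb E_pf+(1+k)\kappa.\tag{7}$$

*The expanded input.* Block $t$ begins with $k$ *ghosts*, drawn independently from $Q(\cdot\mid\sigma_{<t})$. It ends with the real symbol $\sigma_t$, treated as a signal. Let $P'$ and $Q'$ be the laws of the expanded input when $\sigma\sim P$ and $\sigma\sim Q$, respectively. The ghosts are generated in the same way under both, so $\mathrm{KL}(P'\|Q')=\mathrm{KL}$. A sampler for $Q$ gives one for $Q'$.

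Run the fractional part of Algorithm 2 on the expanded input with reconfiguration cost $k\alpha\ge k$. Let $x_{t,j}$ be its position on the $j$-th ghost of block $t$. At the start, draw one index $u\in\{1,\dots,k\}$ uniformly. Use $x_t=x_{t,u}$ on the real input. This position is available before $\sigma_t$ is revealed.

*Comparing costs.* Primes denote quantities on the expanded input. The triangle inequality gives $\mathrm{Move}\le\mathrm{Move}'$.

Given $\sigma_{<t}$ and $x_{t,j}$, the $j$-th ghost has law $Q(\cdot\mid\sigma_{<t})$, while $\sigma_t$ has law $P(\cdot\mid\sigma_{<t})$. Apply (7) to the fractional serving cost at $x_{t,j}$, average over $j$ and sum over $t$. We obtain

$$\mathbb E[\mathrm{Frac}]\le\frac{1+\theta}{k}\,\mathbb E[\mathrm{Frac}']+(1+k)\,\mathrm{KL}.$$

Let $\pi'$ hold the matching $M_t$ of $\pi$ throughout block $t$. Applying (7) to its miss indicator gives

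$$\frac1k\,\mathbb E[\mathrm{cost}'(\pi')]\le(1+\theta)\,\mathbb E[\mathrm{cost}(\pi)]+(1+k)\,\mathrm{KL}.$$

Combine both inequalities with (6) for the expanded input:

$$\mathbb E[\mathrm{Frac}]\le\frac{1+\theta}{1-20\theta}\Big[(1+\theta)\,\mathbb E[\mathrm{cost}(\pi)]+\big(1+k+\tfrac32\alpha k^3\big)\mathrm{KL}+\alpha\Big]+(1+k)\,\mathrm{KL}.$$

For $k\ge40$, we have $(1+\theta)/(1-20\theta)\le2.05$ and $(1+\theta)^2/(1-20\theta)\le1+45\theta$. The stated bound follows. ∎

### A.5 Proof of Corollary 1

For part 1, apply Theorem 4 with $P$ concentrated on $\sigma$.

For part 2, take $Q=\frac1m\sum_iQ_i$, whose conditionals are computed by Bayes' rule. Since $Q\ge Q_i/m$, we have $\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|Q_i)+\ln m$ for every $i$.

For part 3, consider the algorithm that inserts each missed edge with probability $1/\alpha$. Compare it with an optimal offline schedule $\pi^*$. Let $a$ count its misses on edges that $\pi^*$ holds, and let $b\le\mathrm{Miss}(\pi^*)$ count its other misses.

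The number of edges common to the two matchings lies in $[0,n/2]$. An insertion of the first kind raises it by 1, and one of the second kind lowers it by at most 2. A reconfiguration of $\pi^*$ lowers it by at most $n/2$. Hence $\mathbb E[a-2b]/\alpha\le\frac n2(\mathrm{Rec}(\pi^*)+1)$. The expected cost is thus at most

$$2\,\mathbb E[a+b]\le6\,\mathrm{Miss}(\pi^*)+n\alpha\big(\mathrm{Rec}(\pi^*)+1\big).$$

We combine this algorithm with REHEARSE as in Blum & Burch (2000). Simulate both, and let $c_t\in[0,2\alpha]^2$ be their costs for serving $\sigma_t$ and reconfiguring afterwards. Start with equal weights and multiply them by $1-\lambda c_t$ coordinatewise, where $\lambda=\delta/(4\alpha)$ and $\delta\le1$. Follow one of the two algorithms according to the normalized weights $p_t$.

Since $p_{t+1}\ge p_t(1-\lambda c_t)$ coordinatewise, consecutive choices can be coupled so that they differ with probability at most $\lambda\langle p_t,c_t\rangle$. The multiplicative-weights inequality gives

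$$\sum_t\langle p_t,c_t\rangle\le(1+2\alpha\lambda)\min_i\sum_tc_t(i)+\frac{\ln2}{\lambda}.$$

Switching multiplies this bound by at most $1+\alpha\lambda$. So the expected cost is at most $1+\delta$ times the smaller of the two costs, plus $O(\alpha/\delta)$. Take $\delta=\varepsilon/5$ and run REHEARSE with $\varepsilon/2$. ∎

### A.6 Proof of Theorem 6

Fix a deterministic optimal online policy $\pi$. Call one repetition of FAST a stage. Condition on the past at the start of stage $s$, and let $q$ be the matching that $\pi$ uses on its first symbol.

Set $\psi(e)=1$ for $e\in q$, $\psi(e)=-2$ for $e\in E\setminus q$, and $\psi(\bot)=0$. Then $|F_{j+1}\cap q|-|F_j\cap q|\ge\psi(f_j)$. Summing gives $\sum_{j=1}^{2n}\psi(f_j)\le n/2$, so $\mathbb E\,\psi(f_J)\le1/4$.

The range of $\psi$ has length 3. Hence the expectation of $\psi$ on the random miss of $F_J$ under $P$ is at most $1/4+3/12=1/2$. Let $m_s$ be the number of misses in the stage, and let $b_s$ be the number of those that lie outside $q$. We have shown that

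$$\mathbb E[m_s-3b_s]\le H'/2.$$

Let $m=\sum_sm_s$ and $b=\sum_sb_s$. The number of stages is at most $m/H'+1$. Summing over stages therefore gives $\mathbb E[m]\le6\,\mathbb E[b]+H'$.

Within stage $s$, the policy $\pi$ either reconfigures or misses at least $b_s$ requests. Since $b_s\le H'$, it follows that $b\le(H'/\alpha)\,\mathrm{cost}(\pi)$. FAST pays at most $(1+\alpha/H')m+\alpha$, so

$$\mathbb E[\text{FAST}]\le6\Big(1+\frac{H'}\alpha\Big)\mathrm{OPT}_{\rm on}+H'+2\alpha\le18\,\mathrm{OPT}_{\rm on}+4\alpha.\qquad∎$$

### A.7 Proof of Theorem 7

Let $k=\lceil100/\varepsilon\rceil$ and define

$$\varphi(u)=\min\Big\{1,\frac{(u-2\theta)_+}{1-4\theta}\Big\}.$$

We first show that $x\in K$ implies $\varphi(x)\in K$, where $\varphi$ acts coordinatewise. By Edmonds (1965), a nonnegative vector lies in $K$ exactly when it has weight at most 1 at each port and weight at most $\lfloor|W|/2\rfloor$ inside each set $W$ of ports.

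Suppose a port meets $j$ edges of the support of $\varphi(x)$. If $j\le1$, its constraint holds. Otherwise its weight is at most $(1-2\theta j)/(1-4\theta)\le1$.

For a set $W$, split it into the connected components of the support inside $W$. It suffices to check each component. Components of even size satisfy the bound by the port constraints. A component with $2m+1$ ports has at least $2m$ support edges, so its weight is at most $(m-4\theta m)/(1-4\theta)=m$. Thus $\varphi(x)\in K$.

A point of $K$ can be written as a convex combination of matchings in polynomial time (Grötschel et al., 1988). We can therefore sample a matching with marginals $\varphi(x)$.

Run the fractional algorithm with reconfiguration cost $k\alpha$. Refresh at $t=1$ and whenever $\lfloor c_t/\theta\rfloor$ changes, by sampling a matching with marginals $\varphi(x_t)$. There are at most $1+k\,\mathrm{Move}$ refreshes.

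If $r\le t$ is the last refresh, then $\|x_t-x_r\|_\infty\le\theta$. A request to $e$ at time $t$ thus misses with probability

$$1-\varphi(x_r(e))\le\frac{(1-2\theta-x_r(e))_+}{1-4\theta}\le\frac{(1-\theta-x_t(e))_+}{1-4\theta}.$$

The expected cost is at most $\mathbb E[\mathrm{Serv}+k\alpha\,\mathrm{Move}]/(1-4\theta)+\alpha$. Apply Theorem 5 with $k\alpha$ in place of $\alpha$, and use $(1+45\theta)/(1-4\theta)\le1+\varepsilon$. ∎

### A.8 Proof of Theorem 8

Replace $K$ by

$$K'=\Big\{x\in[0,1]^E:\ \sum_{e\in C}x(e)\le|C|-1\ \text{ for every forbidden set }C\Big\}.$$

This polytope contains $0$ and every configuration. Its squared diameter is at most $|E|$, and linear functions can be maximized over it in polynomial time. The proofs of Lemmas 1 and 2 and Theorem 5 use no other property of $K\subseteq[0,1]^E$. They therefore apply with $|E|$ in place of $n$, and with vertices of $K'$ in place of matchings in STEP.

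In ROUND, set $\Delta=1/d-\theta$ and install $\{e:x_t(e)>1-1/d\}$. A forbidden set $C$ inside this set would have weight greater than $|C|-|C|/d\ge|C|-1$, which is impossible.

In the notation of Theorem 3, a miss now requires $V\ge x_t(e)-1+1/d$. This again has probability at most $(1-\theta-x_t(e))_+/\Delta$. The expected cost is therefore at most $\mathbb E[\mathrm{Frac}]/\Delta+\alpha$. Choose $k\ge\max\{40,2d\}$ large enough that $(1+45\theta)/\Delta\le d+\varepsilon$, and apply Theorem 5. ∎
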